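\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

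\title{Covert control of mean-field populations\\ by a single stochastic leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ diffusing followers on a torus, with smooth pair interactions and additive noise, coupled with strength $\kappa\le1$ to one controlled leader. We ask which outcomes the leader can impose, and whether an observer of the followers can notice. Suppose that the leader's force is the Lipschitz gradient of a potential whose Fourier coefficients do not vanish and decay at most polynomially. We prove that the leader can bring the joint law of all $N$ trajectories within $\varepsilon$, in total variation, of the leaderless law reweighted by $e^{-\Gamma}$. Here $\Gamma$ is any sufficiently regular symmetric cost of size $M$, where $1\le M\le cN\min(\kappa^2,\varepsilon^2)$. The constant $c$ does not depend on $N$, on the horizon $T\ge1$ or on the initial state, and no convexity or stability is assumed. Up to an explicit boundary layer, one leader can therefore condition the population on outcomes that are exponentially unlikely. The control energy used is of order $(N\kappa^2)^3T^2$. This is the threshold for hiding: as $N\kappa^2\to\infty$, one explicit test detects every leader who spends asymptotically less. In a smooth noisy Hegselmann--Krause model with evenly spaced initial opinions, a leader with the weight of $O(\sqrt N)$ followers decides where a consensus forms, while remaining almost undetectable to an observer who regards the target as uniformly distributed.
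\end{abstract}

\section{Introduction}
\label{sec:intro}

Systems in which a few leaders act on many followers are a standard model for the guidance of crowds, swarms and opinions. They are usually studied through a partial mean-field limit, in which the followers are replaced by their density and the leaders are kept as individuals \cite{FPR,ACS}. Zimper, Djurdjevac, Hartmann, Sch\"utte and Djurdjevac Conrad \cite{Z} developed this theory for stochastic leaders and applied it to the noisy Hegselmann--Krause model. One of their stated aims is a basis for understanding and detecting the manipulation of public opinion. This raises two questions. What can one leader make a population do? And could somebody who watches the followers tell?

The mean-field limit on a fixed horizon cannot settle these questions. Outcomes such as the location of a consensus may be selected by fluctuations, over times that grow with the number $N$ of followers. Moreover, a statistical test is sensitive to drifts of order $N^{-1/2}$, which the limit discards. We therefore work with the finite system throughout, and prove estimates that are uniform in $N$ and in the horizon $T\ge1$. The followers live on a torus, have additive noise and interact through a smooth kernel. The leader acts with strength $\kappa$ through a gradient force with non-vanishing Fourier coefficients. The relevant parameter turns out to be
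\[
s:=N\kappa^2 .
\]

Our first goal is to describe the power of the leader. Let $P$ be the law of the followers when there is no leader, and let $Q_\Gamma\propto e^{-\Gamma}P$ for a regular symmetric cost $\Gamma$ of size $M\ge1$. This is the law chosen by a planner who controls every follower separately at quadratic cost. Suppose that the Fourier coefficients decay at most polynomially and that $s\ge C_0M$. Theorem~\ref{thm:main} gives, for each energy budget $E$, a control $u$ of the single leader under which the law $P_u$ of the followers satisfies
\[
\tv{P_u-Q_\Gamma}\le C\Big(\sqrt{M/N}+\big(s^3T^2/E\big)^{1/4}\Big).
\]
The estimate concerns the full trajectories of all followers. It holds for all interaction strengths, so it also covers unstable and metastable dynamics. Two consequences follow. The leader can force, up to an explicit tolerance, any outcome of a smooth poll that has natural probability at least $e^{-cs}$ (Corollary~\ref{cor:cond}). And, if its own energy is not charged, it does as well as any planner who spends a total energy $o(s)$ on the individual followers (Corollary~\ref{cor:planner}).

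Our second goal is to find the price of concealment. Theorem~\ref{thm:test} gives a test that uses only the empirical measure of the followers and detects every leader with energy $o(s^3T^2)$, provided that $s\to\infty$. Hence $s^3T^2$ is the exact order of the energy needed to hide (Corollary~\ref{cor:threshold}). For fixed $\kappa$ and $T$ this is $N^3$. For $\kappa$ a large multiple of $N^{-1/2}$ it does not depend on $N$, and yet such a leader can decide a macroscopic outcome (Corollary~\ref{cor:HK}).

Read as statements about manipulation, these results provide a detector and also mark the limit of every detector that sees only the followers. They concern an idealised leader who knows the model and observes the population exactly.

\paragraph{Literature review and our contribution}
Convergence of leader--follower control problems to their mean-field limit was proved in \cite{FPR} without noise, in \cite{ACS} for noisy followers, and in \cite{Z} for noisy leaders and a compact class of feedbacks; see also \cite{CZ} for games with a major player and \cite{SDL} for a quantitative performance guarantee. When every agent is controlled, the optimal rate of convergence of the values is known \cite{Munoz}, and distributed controls were compared with centralised ones in \cite{JL}. These results concern a fixed horizon.

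The closest results that we know on long horizons use some stability of a mean-field reference state. Wang and Yan \cite{WY} prove chaoticity estimates for mean-field control that are uniform in $T$, assuming a uniform logarithmic Sobolev inequality for a reference flow and limited concavity of the running cost. Kalise, Moschen and Pavliotis \cite{KMP} stabilise a stationary state locally, for times exponentially long in $N$. In both works the control acts on every agent.

Our first contribution, Theorem~\ref{thm:potential}, uses no reference state. It shows that the planner's optimal control is the gradient of one smooth potential, common to all followers, up to a total relative entropy $CM/N$, whatever the horizon. The potential is random and need not be close to the solution of any mean-field equation. The proof starts from the logarithmic transformation used in rare event simulation \cite{HS} and from a gradient estimate in the manner of Hamilton \cite{Ham}. The new step is an energy estimate for the effect of relocating a single follower.

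Our second contribution is to realise such a potential with one leader. Recovering a density of leaders from a desired force by deconvolution is known from leader--follower density control \cite{MBPB}. We make this density the observer's posterior for the position of a single leader. The Poisson equation that achieves this is the gain equation of the feedback particle filter \cite{CX,YMM}, a stochastic relative of Moser's construction \cite{Moser}. Keeping an observer's posterior in a prescribed form is the idea of posterior matching in information theory \cite{SF}. We combine it with a tracking argument and prove that the resulting energy is optimal in order.

Relative entropy is an established measure of stealth for attacks on linear systems \cite{BPG}. That an agent with a suitably random target can hide behind a mixture of conditioned laws is the mechanism of insider trading models \cite{Back}, and the weight $\sqrt N$ is familiar from the control of coin flips \cite{LLS}. The invisible leaders of \cite{ABCK} are invisible in another sense: the followers treat them as ordinary agents. We know of no earlier result that reproduces a conditioned law of an interacting population with one leader, or that identifies the energy needed to hide a leader.

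\paragraph{Outline of the paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:potential} derives the common potential, and Section~\ref{sec:leader} realises it with a single leader. The test is given in Section~\ref{sec:test}, and the application to opinion dynamics in Section~\ref{sec:HK}. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{The $N$ particle system with a hidden leader}
\label{sec:model}

Let $\T^d=\R^d/\mathbb Z^d$. The followers $X=(X^1,\dots,X^N)$ and the leader $Y$ take values in $\T^d$ and solve
\begin{equation}
\label{eq:sys}
\begin{aligned}
dX^i_t&=\big(b_i(X_t)+\kappa\,a(Y_t-X^i_t)\big)\,dt+dB^i_t,
& b_i(x)&:=\frac1N\sum_{j=1}^NK(x_i,x_j),\\
dY_t&=u_t\,dt+\sigma\,dB^Y_t
\end{aligned}
\end{equation}
on $[0,T]$. Here $B^1,\dots,B^N,B^Y$ are independent Brownian motions, $\sigma\ge0$, $0<\kappa\le1$ and $T\ge1$. The noise of the followers is normalised by the choice of time unit. The initial positions are deterministic and arbitrary. We write $\mu_t=N^{-1}\sum_i\delta_{X^i_t}$, $s=N\kappa^2$ and $\widehat W(k)=\int W(z)e^{-2\pi ik\cdot z}dz$.

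\begin{ass}[in force throughout]
\label{ass:main}
The kernel $K:\T^d\times\T^d\to\R^d$ is smooth. The force $a=\nabla W$ is Lipschitz, and $\widehat W(k)\ne0$ for all $k\in\mathbb Z^d\setminus\{0\}$.
\end{ass}

Fix an integer $m>d/2+2$ and set, for $L\ge1$,
\[
\Lambda_L^2:=1+\sum_{0<|k|\le L}|k|^{2-2m}\,|\widehat W(k)|^{-2}.
\]
Some statements use the following additional condition, under which $\sup_L\Lambda_L<\infty$.

\begin{ass}
\label{ass:poly}
There are $c>0$ and $n_0\ge0$ such that $|\widehat W(k)|\ge c|k|^{-n_0}$ for $k\neq0$, and $m$ is chosen larger than $n_0+1+d/2$.
\end{ass}

Constants $c,C,C_0,\dots$ depend only on $d,m,K,W,\sigma$, unless a subscript indicates otherwise. In particular, they never depend on $N$, $T$, $\kappa$ or the initial positions.

\begin{defn}
A \emph{control} is a weak solution of \eqref{eq:sys} on some filtered probability space, with $u$ progressively measurable and of finite \emph{energy} $\mathcal E(u):=\E\int_0^T|u_t|^2dt$. The law of the path $X$ is denoted by $P_u$. The \emph{leaderless law} $P$ is the law of $X$ when the term $\kappa a$ is deleted.
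\end{defn}

An observer sees $X$ but not $Y$. The total variation distance $\tv{P_u-P}=\sup_A|P_u(A)-P(A)|$ measures how well the best test can reveal the leader.

\begin{defn}
\label{def:class}
Let $M\ge1$. A \emph{cost of class $M$} is a functional
\[
\Gamma=G_0(X_T)+\frac1T\int_0^TG_1(X_t)\,dt,
\]
where $G_0,G_1:(\T^d)^N\to[0,M]$ are smooth, invariant under permutations of the followers, and satisfy
\begin{equation}
\label{eq:class}
|\nabla_1^kG_0|,\ |\nabla_1^kG_1|\le\rho:=\sqrt{M/N}\qquad(1\le k\le m).
\end{equation}
Here $\nabla_j$ is the gradient in $x_j$. We set $dQ_\Gamma:=e^{-\Gamma}dP/\E_Pe^{-\Gamma}$.
\end{defn}

For bounded $M$ this class contains functions of the fluctuations of $\mu_T$ at scale $N^{-1/2}$. For $M$ of order $N$ it contains costs at the scale of large deviations.

We use some standard facts about the relative entropy $\Ent$. It decreases under taking marginals, and $\tv{R-R'}^2\le\Ent(R|R')/2$. Suppose that two solutions have unit noise and the same initial point, and that their drifts are bounded path functionals differing by $v$. By Girsanov's theorem their laws satisfy
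\begin{equation}
\label{eq:girsanov}
\Ent(R|R')=\frac12\,\E_R\int_0^T|v_t|^2dt .
\end{equation}
If $v$ has finite energy and is only adapted to a larger filtration, this holds with ``$\le$''. An immediate consequence is the following limit on what any leader can do.

\begin{lemma}
\label{lem:limit}
If $P_u(A)\ge1/2$ for some control $u$, then $P(A)\ge\frac14\exp(-\norm a_\infty^2\,sT)$.
\end{lemma}

\begin{proof}
We have $\Ent(P_u|P)\le\frac12\norm a_\infty^2sT$ and $P_u(A)\log(1/P(A))\le\Ent(P_u|P)+\log2$.
\end{proof}

\section{Derivation of a common potential}
\label{sec:potential}

Fix a cost $\Gamma$ of class $M$ and write $Q=Q_\Gamma$. Let $\cL=\frac12\Delta+b\cdot\nabla$ be the leaderless generator on $(\T^d)^N$, and let $h$ solve
\begin{equation}
\label{eq:h}
(\partial_t+\cL-G_1/T)\,h=0,\qquad h(T,\cdot)=e^{-G_0}.
\end{equation}
The function $h$ is smooth and symmetric, and $f:=\log h$ takes values in $[-2M,0]$. By the Feynman--Kac formula and Girsanov's theorem, $Q$ is the law of
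\begin{equation}
\label{eq:doob}
dX^i_t=\big(b_i(X_t)+\nabla_if(t,X_t)\big)\,dt+dB^i_t .
\end{equation}
We write $\E_{t,x}$ for the expectation under \eqref{eq:doob} started from $x$ at time $t$. Norms $|\cdot|$ of vectors and tensors are Euclidean. The proofs for this section are in Appendix~\ref{app:potential}.

\begin{lemma}
\label{lem:grad}
For all $(t,x)$,
\[
|\nabla f(t,x)|^2+\E_{t,x}\int_t^T\big(|\nabla f|^2+|\nabla^2f|^2\big)(r,X_r)\,dr\le CM .
\]
\end{lemma}

A leader cannot apply $N$ separate controls $\nabla_if$. It can only create a force field that all followers feel. Our candidate for this field is the control of the first follower, regarded as a function of that follower's own position. With $x^z:=(z,x_2,\dots,x_N)$, define
\[
\psi(t,x,z):=f(t,x^z)-f(t,x),\qquad \psi_t:=\psi(t,X_t,\cdot).
\]

\begin{theorem}
\label{thm:potential}
There are $\rho_0\in(0,1]$ and $C$ such that, if $\rho=\sqrt{M/N}\le\rho_0$, then
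\begin{gather}
\sup_{t,x}\norm{\psi(t,x,\cdot)}_{H^m}^2+\E_Q\int_0^T\norm{\psi_t}_{H^m}^2\,dt\le C\,\frac MN,
\label{eq:psi}\\
\E_Q\int_0^T\sum_{i=1}^N\big|\nabla_if(t,X_t)-\nabla\psi_t(X^i_t)\big|^2dt\le C\,\frac MN .
\label{eq:common}
\end{gather}
\end{theorem}

The left-hand side of \eqref{eq:common} is summed over all followers and integrated over all times. Uniformity in $T$ is possible because one follower moving in a given environment is always ergodic on the torus, however unstable the population may be. Its influence on the others is of order $1/N$ and can be absorbed.

We need a version of $\psi$ that is regular in time. Let $\Pi_L$ be the projection onto the Fourier modes $0<|k|\le L$. For $\delta\in(0,1]$ put
\[
\bar\psi_t:=\frac1\delta\int_{(t-\delta)_+}^t\Pi_L\psi_r\,dr .
\]

\begin{lemma}
\label{lem:reg}
If $\rho\le\rho_0$, then
\[
\E_Q\int_0^T\sum_{i=1}^N\big|\nabla_if(t,X_t)-\nabla\bar\psi_t(X^i_t)\big|^2dt\le CM\Big(\frac1N+\frac1{L^2}+\delta\Big).
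\]
\end{lemma}

\section{Control of the followers by a single leader}
\label{sec:leader}

\subsection{Realising a distribution of leaders}

Seen from the followers' own filtration, the leader's force is averaged over the conditional law of its position. We aim to prescribe this law.

\begin{defn}
A \emph{$\delta$-profile} is a progressively measurable functional $q_t(y)$ of the path $X$ with the following properties. It is a trigonometric polynomial in $y$ of bounded degree, it is Lipschitz in $t$, and
\[
q_0=1,\qquad\int q_t(y)\,dy=1,\qquad\norm{q_t-1}_{C^1}\le\tfrac12,\qquad\norm{\partial_tq_t}_\infty\le1/\delta .
\]
We denote by $P^q$ the law of the solution of
\begin{equation}
\label{eq:Pq}
dX^i_t=\Big(b_i(X_t)+\kappa\int a(y-X^i_t)\,q_t(y)\,dy\Big)dt+d\tilde B^i_t ,
\end{equation}
where $\tilde B$ is a Brownian motion. This law exists and is unique by Girsanov's theorem.
\end{defn}

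Index the scalar components of $\tilde B$ by $\alpha=1,\dots,dN$. Let $\lambda^\alpha_t(y)$ be progressively measurable functions, smooth in $y$, with every $y$-derivative bounded by a deterministic constant. Assume that $\int\lambda^\alpha_tq_t\,dy=0$. Define the vector fields
\begin{equation}
\label{eq:fields}
\chi^\alpha:=\frac{\nabla\Delta^{-1}(q\lambda^\alpha)}{q},\qquad
\beta:=-\frac{\nabla\Delta^{-1}\partial_tq}{q}+\frac12\sum_\alpha\big((\chi^\alpha\cdot\nabla)\chi^\alpha-\lambda^\alpha\chi^\alpha\big).
\end{equation}
They are periodic, with bounded derivatives of all orders. By \cite[Section 4.6]{Kunita}, the It\^o equation
\[
d\Phi_t=\beta_t(\Phi_t)\,dt+\sum_\alpha\chi^\alpha_t(\Phi_t)\,d\tilde B^\alpha_t,\qquad\Phi_0(y)=y,
\]
generates a flow of smooth diffeomorphisms of $\R^d$, which descends to $\T^d$. The next lemma identifies the Jacobian of this flow with a likelihood ratio.

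\begin{lemma}
\label{lem:jac}
Let $Z_t(y):=q_t(\Phi_t(y))\det\nabla\Phi_t(y)$. Then $Z_0=1$,
\[
dZ_t(y)=Z_t(y)\sum_\alpha\lambda^\alpha_t(\Phi_t(y))\,d\tilde B^\alpha_t,
\]
and $\int_{\T^d}Z_t(y)\,dy=1$ almost surely.
\end{lemma}

Consider a leader who starts at a uniform random point $U$ and moves along $\hat Y_t=\Phi_t(U)$, and let $\lambda$ be the centred force that it exerts. The lemma says that the followers then have exactly the law $P^q$. This ideal leader is driven by the followers' own noise, so it is not of the form \eqref{eq:sys}. A real leader can compute it and track it with the feedback $u=\gamma(\hat Y-Y)$.

\begin{prop}
\label{prop:track}
Let $q$ be a $\delta$-profile, let $\gamma\ge s\ge1$ and suppose that $\delta^{-2}\le s\gamma$. There is a control $u$ with
\[
\mathcal E(u)\le C_1\gamma sT,\qquad\Ent(P_u|P^q)\le C_1\,\frac{s^2T}{\gamma}.
\]
It depends only on the past of $X$, the leader's own position and one private uniform random variable.
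\end{prop}

Both statements are proved in Appendix~\ref{app:leader}. The product of the two bounds does not depend on $\gamma$, and this is the origin of the quantity $s^3T^2$.

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
There are constants $C_0,C$ with the following property. Let $M,L\ge1$ and $E>0$, and suppose that $s\ge C_0\Lambda_L^2M$. For every cost $\Gamma$ of class $M$ there is a control $u$ with $\mathcal E(u)\le E$ and
\begin{equation}
\label{eq:main}
\tv{P_u-Q_\Gamma}\le C\bigg(\sqrt{\frac MN}+\frac{\sqrt M}L+\Big(\frac{s^3T^2}{E}\Big)^{1/4}\bigg).
\end{equation}
Under Assumption~\ref{ass:poly}, the condition $s\ge C_0M$ suffices (with a larger $C_0$), and the term $\sqrt M/L$ can be omitted.
\end{theorem}

\begin{proof}
Take $C_0\ge\rho_0^{-2}$. Since $N\ge s\ge C_0M$, we have $\rho\le\rho_0$ and $1\le M\le s$. Set $\gamma:=E/(C_1sT)$. If $\gamma<s^2T$, the last term in \eqref{eq:main} is bounded below by a constant, and $u=0$ will do. So assume $\gamma\ge s^2T$, and set $\delta:=(s\gamma)^{-1/2}\le1$.

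For $\phi\in H^m(\T^d)$ define the real trigonometric polynomial
\[
\mathcal T\phi(y):=-\frac1\kappa\sum_{0<|k|\le L}\frac{\widehat\phi(k)}{\widehat W(-k)}\,e^{2\pi ik\cdot y}.
\]
Since $a(y-x)=-\nabla_x[W(y-x)]$, we have
\[
\kappa\int a(y-x)\big(1+\mathcal T\phi(y)\big)\,dy=\nabla\Pi_L\phi(x).
\]
The Cauchy--Schwarz inequality and \eqref{eq:psi} give
\[
\norm{\mathcal T\psi_t}_{C^1}\le C\kappa^{-1}\Lambda_L\norm{\psi_t}_{H^m}\le C\Lambda_L\sqrt{M/s}\le\tfrac12
\]
if $C_0$ is large. Hence $q_t:=1+\mathcal T\bar\psi_t$ is a $\delta$-profile, and the additional drift in \eqref{eq:Pq} equals $\nabla\bar\psi_t(X^i_t)$. By \eqref{eq:girsanov} and Lemma~\ref{lem:reg},
\[
\Ent(Q_\Gamma|P^q)\le CM\big(N^{-1}+L^{-2}+\delta\big),\qquad M\delta\le(s/\gamma)^{1/2}\le(s^2T/\gamma)^{1/2}.
\]
Proposition~\ref{prop:track} provides $u$ with $\mathcal E(u)\le E$ and $\Ent(P_u|P^q)\le C_1s^2T/\gamma$. Now $s^2T/\gamma=C_1s^3T^2/E$, and this number is at most $1$. Pinsker's inequality and the triangle inequality give \eqref{eq:main}. Under Assumption~\ref{ass:poly}, $\Lambda_L$ is bounded and we may take $L=\sqrt N$.
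\end{proof}

\begin{remark}
The feedback rule does not depend on the initial configuration. For random initial data the theorem therefore applies conditionally on $X_0$, with $Q_\Gamma$ normalised separately for each value of $X_0$.
\end{remark}

\subsection{Conditioning, and comparison with a central planner}

In this subsection we impose Assumption~\ref{ass:poly} and fix $\varepsilon\in(0,1/3]$. By Theorem~\ref{thm:main} there is $c_*\in(0,1]$ such that the following holds. If
\[
M_*:=c_*N\min(\kappa^2,\varepsilon^2)\ge1,
\]
then every cost $\Gamma$ of class $M_*$ admits a control with
\begin{equation}
\label{eq:eps}
\tv{P_u-Q_\Gamma}\le\varepsilon,\qquad\mathcal E(u)\le C\varepsilon^{-4}s^3T^2 .
\end{equation}
The controls in the next two corollaries satisfy this energy bound.

\begin{cor}
\label{cor:cond}
Let $\xi:\T^d\to\R^n$ be smooth and put $\xi_T:=\inner{\mu_T}\xi$. Let $A\subset\R^n$ be a Borel set such that $p:=P(\xi_T\in A)\ge\varepsilon^{-1}e^{-M_*}$. Let $A^\ell$ be the closed neighbourhood of $A$ of radius
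\[
\ell:=C_\xi\,\frac{\log(1/(\varepsilon p))}{\sqrt{M_*N}} .
\]
Then there is a control with $P_u(\xi_T\in A^\ell)\ge1-2\varepsilon$ and
\[
\tv{P_u-P(\,\cdot\,|\,\xi_T\in A)}\le2\varepsilon+\frac{P(\xi_T\in A^\ell\setminus A)}{p}.
\]
\end{cor}

\begin{proof}
Let $M_1:=\log(1/(\varepsilon p))\in[1,M_*]$ and $\omega:=c_\xi\sqrt{M_*N}$ with $c_\xi\le1$. Let $\varphi$ be the convolution of $\min\{M_1,(\omega\dist(\cdot,A)-1)_+\}$ with a standard mollifier of radius $1/\omega$. Then $\varphi=0$ on $A$, and $\varphi=M_1$ outside $A^\ell$ for $\ell=3M_1/\omega$. Moreover, $|\nabla^k\varphi|\le C_\xi\omega^k$ for $1\le k\le m$.

As $\omega\le N$, the derivatives in $x_1$ of $G_0(x):=\varphi(N^{-1}\sum_i\xi(x_i))$ of orders $1,\dots,m$ are bounded by $C_\xi\omega/N$. Thus $\Gamma=G_0(X_T)$ is of class $M_*$ if $c_\xi$ is small. Since $\E_Pe^{-\Gamma}\ge p$, we get $Q_\Gamma(\xi_T\notin A^\ell)\le e^{-M_1}/p=\varepsilon$. Finally, $Q_\Gamma$ and $P$ have the same conditional law given $\xi_T\in A$. So
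\[
\tv{Q_\Gamma-P(\,\cdot\,|\,\xi_T\in A)}=Q_\Gamma(\xi_T\notin A)\le\varepsilon+P(\xi_T\in A^\ell\setminus A)/p .
\]
Apply \eqref{eq:eps}.
\end{proof}

For fixed $\kappa$ and $\varepsilon$ this covers outcomes of probability $e^{-cN}$. If $p$ is also fixed, the tolerance is $\ell=O(1/N)$, the weight of a bounded number of followers. For bounded $T$, Lemma~\ref{lem:limit} shows that the order $s$ of the exponent cannot be improved.

\begin{cor}
\label{cor:planner}
Suppose that $M_*\ge1$. Let $F=F_0(X_T)+T^{-1}\int_0^TF_1(X_t)\,dt$, where $F_0,F_1$ are smooth, symmetric and $[0,1]$-valued, with $|\nabla_1^kF_0|,|\nabla^k_1F_1|\le1/N$ for $1\le k\le m$. There is a control $u$ such that
\[
\E_{P_u}F\le\inf_v\ \E\bigg[F+\frac1{2M_*}\sum_{i=1}^N\int_0^T|v^i_t|^2dt\bigg]+2\varepsilon .
\]
The infimum is over all adapted controls $v$ of the fully actuated system $dX^i=(b_i(X)+v^i)\,dt+dB^i$.
\end{cor}

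\begin{proof}
The cost $\Gamma=M_*F$ is of class $M_*$. For every law $R$, the Gibbs variational principle gives
\[
\E_{Q_\Gamma}\Gamma\le\E_{Q_\Gamma}\Gamma+\Ent(Q_\Gamma|P)\le\E_R\Gamma+\Ent(R|P).
\]
Let $R$ be the law under $v$ and bound its entropy by \eqref{eq:girsanov}. Then use \eqref{eq:eps} and $0\le F\le2$.
\end{proof}

\section{Statistical method for detecting the leader}
\label{sec:test}

The test is based on the short-time correlation of the part of the motion that the leaderless model does not explain. Its first ingredient is that the leader cannot stay out of reach of the followers. The proofs are in Appendix~\ref{app:test}.

\begin{lemma}
\label{lem:signal}
There are finitely many real trigonometric polynomials $(e_l)_l$ and a constant $c_2>0$, depending only on $d,K,W$, with the following property. Under every control, the vector $\eta_t$ with components
\[
\eta^l_t:=\inner{\mu_t}{\nabla e_l\cdot a(Y_t-\cdot)}
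\]
satisfies $\Prob(|\eta_t|<c_2)\le C/N$ for each $t\in[1/2,T]$.
\end{lemma}

Define the vector of residuals $\Xi_t$ by
\[
\Xi^l_t:=\sqrt N\bigg(\inner{\mu_t-\mu_0}{e_l}-\int_0^t\frac1N\sum_i\Big(\tfrac12\Delta e_l(X^i_r)+b_i(X_r)\cdot\nabla e_l(X^i_r)\Big)dr\bigg).
\]
It depends only on the path of the empirical measure. Given a budget $E$, set
\[
n:=\big\lceil T\sqrt{s\max(E,s)}\,\big\rceil,\qquad\tau:=T/n,\qquad t_j:=j\tau,\qquad\zeta_j:=\Xi_{t_{j+1}}-\Xi_{t_j}.
\]
The test reports a leader on the event
\[
D:=\Big\{S\ge\frac{c_2^2}{16}\,s\tau T\Big\},\qquad S:=\sum_{j=0}^{n-2}\zeta_j\cdot\zeta_{j+1}.
\]

\begin{theorem}
\label{thm:test}
For every $E>0$,
\[
P(D)+\sup_{u:\ \mathcal E(u)\le E}P_u(D^c)\le C\bigg(\Big(\frac E{s^3T^2}\Big)^{1/4}+\frac1{\sqrt s}\bigg).
\]
\end{theorem}

The supremum includes leaders who know the test and react to the followers' noise in order to defeat it. Together with Theorem~\ref{thm:main}, this gives a sharp threshold.

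\begin{cor}
\label{cor:threshold}
Fix $M\ge1$. Consider any sequence of parameters $N,\kappa,T,E$ with $s\to\infty$, and any costs $\Gamma$ of class $M$. Then
\[
\inf_{u:\ \mathcal E(u)\le E}\tv{P_u-Q_\Gamma}\longrightarrow
\begin{cases}0,&\text{if }E/(s^3T^2)\to\infty,\\ 1,&\text{if }E/(s^3T^2)\to0.\end{cases}
\]
In particular, this holds for $\Gamma=0$, that is, for $Q_\Gamma=P$.
\end{cor}

\begin{proof}
In the first case apply Theorem~\ref{thm:main}, with $L\to\infty$ so slowly that $s\ge C_0\Lambda_L^2M$, and recall that $N\ge s$. In the second case Theorem~\ref{thm:test} gives $P_u(D)\to1$ uniformly in $u$, while $Q_\Gamma(D)\le e^{2M}P(D)\to0$.
\end{proof}

\section{Application to the noisy Hegselmann--Krause model}
\label{sec:HK}

Let $d=1$ and $0<R<1/2$. In the smooth version of the noisy Hegselmann--Krause model \cite{WLEC,Z},
\[
K(x,x')=k_F\,a(x'-x),\qquad a(r)=r\,\phi(r/R)\quad(|r|\le1/2).
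\]
Here $k_F>0$, and the confidence function $\phi\ge0$ is smooth, even, supported in $[-1,1]$ and positive at $0$. Then $a=W'$ for an even function $W$ supported in $[-R,R]$. We have $\widehat W(k)=R^3\,\Theta(kR)$, where $\Theta$ is an entire function, determined by $\phi$ and not identically zero. So Assumption~\ref{ass:main} holds for all but countably many radii $R$.

For an example of Assumption~\ref{ass:poly}, keep a smooth $K$ and let the leader act through the bounded confidence force $a(r)=r(1-|r|/R)_+^2$. Integration by parts gives
\[
\widehat W(k)=-4R^3\,y^{-4}\big(2+\cos y-3y^{-1}\sin y\big),\qquad y=2\pi|k|R .
\]
The bracket is positive for $y>0$, because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. Its lower limit at infinity is $1$. Hence $|\widehat W(k)|\ge c|k|^{-4}$ for every $R$.

Let $z_T:=\int e^{2\pi ix}\mu_T(dx)$. The modulus of $z_T$ measures the degree of consensus. Its argument, divided by $2\pi$ and denoted by $\arg z_T\in\T$, is the mean opinion.

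\begin{cor}
\label{cor:HK}
Let $d=1$, let $K(x,x')$ depend only on $x'-x$, and let $X^i_0=i/N$. For every $\varepsilon\in(0,1/2)$ there are $s_\varepsilon$ and $C_\varepsilon$ with the following property. If $N\kappa^2\ge s_\varepsilon$ and $T\ge1$, there are controls $u_\theta$, $\theta\in\{0,\frac1N,\dots,\frac{N-1}N\}$, of energy at most $C_\varepsilon s^3T^2$, such that:
\begin{enumerate}
\item[(i)] under $u_\theta$, with probability at least $1-\varepsilon$, either $|z_T|<N^{-1/2}$ or the mean opinion lies within $\varepsilon$ of $\theta$;
\item[(ii)] $|P_{u_\theta}(A)-P(A)|\le\varepsilon$ for every rotation invariant event $A$ determined by $(\mu_t)_{t\le T}$;
\item[(iii)] $\tv{N^{-1}\sum_\theta P_{u_\theta}-P}\le\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\varphi$ be a smooth positive probability density on $\T$ with $\varphi\le\varepsilon/4$ outside $(-\varepsilon,\varepsilon)$. Let $\iota:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The function
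\[
F(\zeta):=1-\iota(|\zeta|)+\iota(|\zeta|)\,\varphi(\arg\zeta),\qquad\zeta\in\mathbb C,
\]
is bounded above and below by positive constants and has bounded derivatives. Put $F_\theta:=F(\sqrt Ne^{-2\pi i\theta}z_T)$. Its derivatives in the position of one follower are $O_\varepsilon(N^{-1/2})$. Hence $\Gamma_\theta:=\log(\sup F/F_\theta)$ is a cost of class $M$, with $M$ depending only on $\varepsilon$.

A Riemann sum gives $N^{-1}\sum_\theta F_\theta=1+O_\varepsilon(1/N)$, uniformly over configurations. Under $P$ the law of $(\mu_t)$ is invariant under rotation by $1/N$. So for $A$ as in (ii), $\E_P[F_\theta\mathbf 1_A]$ does not depend on $\theta$, and therefore equals $P(A)+O_\varepsilon(1/N)$. In particular, $\E_PF_\theta=1+O_\varepsilon(1/N)$. Also, $F_\theta\le\varepsilon/4$ on the event where (i) fails.

For large $N$, the laws $Q_{\Gamma_\theta}=F_\theta P/\E_PF_\theta$ thus satisfy (i)--(iii) with error probabilities and distances at most $\varepsilon/2$. Apply Theorem~\ref{thm:main} with $L$ and $E/(s^3T^2)$ large in terms of $\varepsilon$, and then take $s_\varepsilon$ large.
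\end{proof}

Take $\kappa=\sqrt{s_\varepsilon/N}$. The leader then has the weight of $O(\sqrt N)$ followers, it spends an energy $O(T^2)$, and it is absent from the mean-field limit. By (ii) it hardly changes whether a consensus forms, and by (i) it decides where. By (iii), an observer who sees every trajectory, but regards the target as uniformly distributed, can do almost no better than guess whether there was a leader. An observer who knows the target can of course compare it with the outcome.

\begin{remark}
Consensus does occur in the smooth model above when $k_F$ and $T$ are large. The leaderless invariant law has density proportional to $\exp(-k_FNI(\mu))$, where $I(\mu)=\iint W(x-x')\,\mu(dx)\mu(dx')$ is minimised exactly by the Dirac masses. By compactness, $I\ge W(0)+2c_\varepsilon$ whenever $|\int e^{2\pi ix}\mu(dx)|\le1-\varepsilon$. On the other hand, $I\le W(0)+c_\varepsilon$ if all opinions lie in an interval of some small length $\ell_\varepsilon$. So the first event has invariant probability at most $\ell_\varepsilon^{-N}e^{-c_\varepsilon k_FN}$, which is below $e^{-N}$ for large $k_F$. By ergodicity, $P(|z_T|>1-\varepsilon)\ge1-2e^{-N}$ once $T$ is large enough in terms of $N$. Corollary~\ref{cor:HK} applies at such times because it is uniform in $T$.
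\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

For smoothly interacting diffusions on a torus, we have shown that one leader with a non-degenerate gradient force can reproduce the law chosen by a planner who controls all followers. If the Fourier coefficients of the force decay at most polynomially, the admissible costs have size up to a small multiple of $N\kappa^2$, on any horizon. As $N\kappa^2\to\infty$, the energy needed to hide such a leader is of exact order $(N\kappa^2)^3T^2$.

Several questions remain open. The optimal constant in this threshold is not known. Neither is the energy needed by a leader who wants to steer but does not care about being seen, which may be much smaller. Our strategy uses the solution of the $N$ particle equation \eqref{eq:h}, so we have not given an efficient algorithm. The proof of Theorem~\ref{thm:potential} needs a smooth interaction between followers, and it does not cover the discontinuous or the merely Lipschitz bounded confidence kernels. Finally, compactness of the state space is used both for the ergodicity of one follower and for the fact that the leader cannot move out of reach. On $\R^d$ the threshold may be different.

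\section{Appendix}

\subsection{Proofs for Section~\ref{sec:potential}}
\label{app:potential}

Let $\cD:=\partial_t+\cL+\nabla f\cdot\nabla$ be the space-time generator of \eqref{eq:doob}. For fixed $N$ and $T$ all functions below are smooth and bounded, so all stochastic integrals are martingales.

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
By \eqref{eq:h}, $\partial_tf+\cL f+\frac12|\nabla f|^2=G_1/T$. Hence
\begin{equation}
\label{eq:Df}
\cD f=\tfrac12|\nabla f|^2+G_1/T,\qquad\cD\nabla f=-(\nabla b)^{\top}\nabla f+\nabla G_1/T .
\end{equation}
The blocks $\nabla_jb_i$ are $O(1)$ for $i=j$ and $O(1/N)$ otherwise. So the operator norm of $\nabla b$ is bounded uniformly in $N$. By \eqref{eq:class} and symmetry, $|\nabla G_0|^2,|\nabla G_1|^2\le M$. It follows that, for a constant $C_2$,
\[
\cD|\nabla f|^2=|\nabla^2f|^2+2\nabla f\cdot\cD\nabla f\ge|\nabla^2f|^2-C_2|\nabla f|^2-M/T^2 .
\]
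Since $G_1\ge0$, the function $\Psi:=|\nabla f|^2+(2C_2+2)f$ satisfies
\[
\cD\Psi\ge|\nabla^2f|^2+|\nabla f|^2-M/T^2 .
\]
Moreover, $\Psi(T,\cdot)\le M$ and $\Psi\ge|\nabla f|^2-CM$. It\^o's formula on $[t,T]$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Let
\[
w(t,x,z):=h(t,x^z)/h(t,x)=e^{\psi(t,x,z)}.
\]
All function norms refer to the variable $z$, and $|g|_k:=\norm{\nabla_z^kg}_{L^2}$. The operators $\cD$ and $\nabla_j$ act at fixed $z$. By Poincar\'e's inequality, $|g|_k\le C|g|_{k+1}$ for $k\ge1$. Together with Sobolev's embedding, it also gives
\begin{equation}
\label{eq:pin}
\norm g_{H^m}\le C|g|_m\quad\text{if $g$ vanishes at some point.}
\end{equation}
We have $w(t,x,x_1)=1$ for all $x$. Hence \eqref{eq:pin} applies to $w-1$, and to $\nabla_jw$ for each $j\ge2$. Put
\[
\mathcal I:=|w|_{m+1}^2+\sum_{j=1}^N|\nabla_jw|_m^2 .
\]

\emph{Step 1: the equation for $w$.}
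Let $\cA:=\frac12\Delta_z+b_1(x^z)\cdot\nabla_z$. All $z$-derivatives of its drift are bounded uniformly in $N$. The function $g(t,x,z):=h(t,x^z)$ does not depend on $x_1$. Equation \eqref{eq:h} at the point $x^z$ can be written as
\[
\Big(\partial_t+\cL-\frac{G_1(x)}T\Big)g=-\cA g-\sum_{j\ge2}\big(b_j(x^z)-b_j(x)\big)\cdot\nabla_jg+\frac{G_1(x^z)-G_1(x)}T\,g .
\]
By \eqref{eq:h} and the product rule, the left-hand side equals $h\,\cD w$. Therefore
\begin{equation}
\label{eq:w}
\cD w=-\cA w-\cS,
\end{equation}
where
\[
\cS:=\frac1N\sum_{j\ge2}\big(K(x_j,z)-K(x_j,x_1)\big)\cdot\big(\nabla_jw+w\nabla_jf\big)-\frac{G_1(x^z)-G_1(x)}T\,w .
\]
The Cauchy--Schwarz inequality in $j$ and \eqref{eq:class} give
\[
\norm\cS_{H^m}^2\le\frac CN\sum_{j\ge2}\norm{\nabla_jw}_{H^m}^2+C\norm w_{H^m}^2\Big(\frac{|\nabla f|^2}N+\frac{\rho^2}{T^2}\Big).
\]
By \eqref{eq:pin}, $\norm w_{H^m}^2\le C(1+|w|_{m+1}^2)$. Also $1/N\le\rho^2$, and $|\nabla f|^2/N\le C\rho^2$ by Lemma~\ref{lem:grad}. Hence
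\begin{equation}
\label{eq:S}
\norm\cS_{H^m}^2\le C\rho^2\,\mathcal I+C\Big(\frac{|\nabla f|^2}N+\frac{\rho^2}{T^2}\Big).
\end{equation}

\emph{Step 2: the highest derivatives.}
By \eqref{eq:w} and an integration by parts in $z$,
\[
\cD|w|_m^2=\mathcal I-2\int\nabla_z^mw\cdot\nabla_z^m\big(b_1(x^z)\cdot\nabla_zw+\cS\big)\,dz .
\]
The integral is at most $|w|_m(C|w|_{m+1}+\norm\cS_{H^m})$ in absolute value. We use Young's inequality and the interpolation inequality $|w|_m^2\le\epsilon|w|_{m+1}^2+C_\epsilon|w|_1^2$, and obtain
\begin{equation}
\label{eq:high}
\cD|w|_m^2\ge\tfrac12\mathcal I-C|w|_1^2-C\norm\cS_{H^m}^2 .
\end{equation}

\emph{Step 3: the first derivatives.}
Start \eqref{eq:doob} from $(t,x)$. Along the path $X$, let $\nu_r(z)$ solve the Fokker--Planck equation
\[
\partial_r\nu=\cA^*\nu,\qquad\nu_t=1,
\]
where the drift of $\cA$ is evaluated at $X_r$. Then $\nu_r$ is an adapted probability density, continuously differentiable in $r$. We claim that $c\le\nu_r\le C$ for all $r\ge t$. For $r\le t+1$ this follows from the maximum principle. For later times it follows from Aronson's bounds \cite{Aronson}: on $\T^d$, a diffusion with unit noise and bounded drift has a time-one transition density between two positive constants, which depend only on $d$ and the bound on the drift.

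Write $\bar g:=\int g\,\nu_r\,dz$, evaluate $w$ at $(r,X_r)$, and set $V_r:=\overline{w^2}-\bar w^2\ge0$. We have
\[
dw=-(\cA w+\cS)\,dr+\sum_j\nabla_jw\cdot dB^j,\qquad\cA(w^2)-2w\cA w=|\nabla_zw|^2 .
\]
By It\^o's formula, the drift of $V$ is therefore
\[
\overline{|\nabla_zw|^2}-2\,\overline{(w-\bar w)\cS}+\sum_j\Big(\overline{|\nabla_jw|^2}-\big|\overline{\nabla_jw}\big|^2\Big).
\]
The last sum is non-negative. The bounds on $\nu$ and Poincar\'e's inequality give $V\le C|w|_1^2$. Hence the drift of $V$ is at least
\begin{equation}
\label{eq:low}
c|w|_1^2-C\norm\cS_{L^2}^2 .
\end{equation}

\emph{Step 4: the energy estimate.}
Choose a constant $C_3$ so large that $C_3$ times the first term of \eqref{eq:low} compensates the term $-C|w|_1^2$ in \eqref{eq:high}. The drift of $|w|_m^2+C_3V$ is then at least $\frac12\mathcal I-C\norm\cS_{H^m}^2$. If $\rho_0$ is small, \eqref{eq:S} shows that it is at least
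\[
\tfrac14\mathcal I-C\Big(\frac{|\nabla f|^2}N+\frac{\rho^2}{T^2}\Big).
\]
At the final time $w=\exp(G_0(x)-G_0(x^z))$, so $|w|_m^2+C_3V\le C\rho^2$ by \eqref{eq:class}. Take expectations and use Lemma~\ref{lem:grad} for the time integral of $|\nabla f|^2/N$. This gives, for all $(t,x)$,
\begin{equation}
\label{eq:energy}
|w(t,x,\cdot)|_m^2+\E_{t,x}\int_t^T\mathcal I(r,X_r)\,dr\le C\rho^2 .
\end{equation}
In particular, $\norm{w-1}_{H^m}\le C\rho$. After decreasing $\rho_0$, we have $w\ge1/2$, and the power series of $\psi=\log w$ converges in the Banach algebra $H^m$. It gives $\norm\psi_{H^m}\le C\norm{w-1}_{H^m}\le C|w|_m$. As $|w|_m^2\le C\mathcal I$, estimate \eqref{eq:psi} follows from \eqref{eq:energy}.

\emph{Step 5: symmetry.}
By definition $\nabla_z\psi(t,x,z)=(\nabla_1f)(t,x^z)$. So the term $i=1$ in \eqref{eq:common} vanishes. Let $i\ge2$ and $z=x_i$. The configuration $x^z$ is unchanged when the followers $1$ and $i$ are exchanged, so $(\nabla_1f)(t,x^z)=(\nabla_if)(t,x^z)$. Consequently,
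\[
\nabla_z\psi(t,x,x_i)-\nabla_if(t,x)=\big[(\nabla_if)(t,x^z)-\nabla_if(t,x)\big]_{z=x_i}=\frac{\nabla_iw}{w}(t,x,z)\Big|_{z=x_i}.
\]
By \eqref{eq:pin} and Sobolev's embedding, the right-hand side is bounded by $C|\nabla_iw|_m$. The sum in \eqref{eq:common} is thus at most $C\mathcal I$, and \eqref{eq:energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The integrand is at most $CM$ by Lemma~\ref{lem:grad} and \eqref{eq:psi}. So the interval $[0,\delta]$ contributes at most $CM\delta$. On $[\delta,T]$, Jensen's inequality reduces the claim to the same estimate with $\bar\psi_t$ replaced by $\Pi_L\psi_r$, where $r=t-\delta'$ for a fixed lag $\delta'\in[0,\delta]$. We decompose
\begin{align*}
\nabla_if(t,X_t)-\nabla\Pi_L\psi_r(X^i_t)
&=\big[\nabla_if(t,X_t)-\nabla_if(r,X_r)\big]+\big[\nabla_if(r,X_r)-\nabla\psi_r(X^i_r)\big]\\
&\quad+\big[\nabla\psi_r(X^i_r)-\nabla\psi_r(X^i_t)\big]+\nabla(\psi_r-\Pi_L\psi_r)(X^i_t).
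\end{align*}
Each term is squared, summed over $i$ and integrated against $dt\,dQ$.

For the first term, It\^o's formula and \eqref{eq:Df} give
\[
\E_Q|\nabla f(t,X_t)-\nabla f(r,X_r)|^2\le C\,\E_Q\int_r^t\big(|\nabla f|^2+|\nabla^2f|^2+M/T^2\big).
\]
By Fubini's theorem and Lemma~\ref{lem:grad}, it contributes at most $CM\delta$. The second term contributes at most $CM/N$, by \eqref{eq:common}.

Since $m>d/2+2$, every $\phi\in H^m$ satisfies $\sum_k|k|^2|\widehat\phi(k)|\le C\norm\phi_{H^m}$. Hence
\[
\norm{\nabla^2\phi}_\infty\le C\norm\phi_{H^m},\qquad\norm{\nabla(\phi-\Pi_L\phi)}_\infty\le CL^{-1}\norm\phi_{H^m}.
\]
The drift in \eqref{eq:doob} satisfies $|b+\nabla f|^2\le CN$. So the conditional expectation of $|X_t-X_r|^2$, given the past up to time $r$, is at most $CN\delta$. The last two terms therefore contribute at most
\[
CN(\delta+L^{-2})\,\E_Q\int_0^T\norm{\psi_r}_{H^m}^2dr\le CM(\delta+L^{-2}),
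\]
by \eqref{eq:psi}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:leader}}
\label{app:leader}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
For a vector field $v$ on $\R^d$, let $v^\sharp(y,J):=(v(y),\nabla v(y)J)$ be its lift to $\R^d\times\R^{d\times d}$, regarded as a first-order operator. Jacobi's formula and the product rule give, for any smooth function $g(y)$,
\begin{equation}
\label{eq:lift}
v^\sharp(g\det J)=\dv(gv)\det J,\qquad(v^\sharp\cdot\nabla)v^\sharp=\big((v\cdot\nabla)v\big)^\sharp .
\end{equation}
The pair $(\Phi_t,\nabla\Phi_t)$ solves the It\^o equation with drift $\beta^\sharp$ and diffusion fields $(\chi^\alpha)^\sharp$. By the second identity in \eqref{eq:lift}, its generator is
\[
(\beta^\circ)^\sharp+\frac12\sum_\alpha(\chi^\alpha)^\sharp(\chi^\alpha)^\sharp,\qquad\beta^\circ:=\beta-\frac12\sum_\alpha(\chi^\alpha\cdot\nabla)\chi^\alpha .
\]
We apply It\^o's formula to $q_t(y)\det J$. This is legitimate because $q$ is a finite sum of fixed smooth functions with adapted Lipschitz coefficients. By \eqref{eq:lift},
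\[
\frac{dZ_t}{\det\nabla\Phi_t}=\Big(\partial_tq+\dv(q\beta^\circ)+\frac12\sum_\alpha\dv\big(\chi^\alpha\dv(q\chi^\alpha)\big)\Big)dt+\sum_\alpha\dv(q\chi^\alpha)\,d\tilde B^\alpha_t,
\]
with the coefficients evaluated at $\Phi_t$. By \eqref{eq:fields},
\[
\dv(q\chi^\alpha)=q\lambda^\alpha,\qquad\dv(q\beta^\circ)=-\partial_tq-\frac12\sum_\alpha\dv(q\lambda^\alpha\chi^\alpha).
\]
So the drift vanishes, and the equation for $Z$ follows. Finally, $\Phi_t$ is an orientation preserving diffeomorphism of $\T^d$, so $\int Z_t\,dy=\int q_t\,dy=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Start from a filtered space with probability $\Prob$ that carries a solution $(X,\tilde B)$ of \eqref{eq:Pq}. Let it also carry a Brownian motion $B^Y$ and a uniform variable $U\in[0,1)^d$ known at time $0$, such that $(X,\tilde B)$, $B^Y$ and $U$ are independent.

\emph{Step 1: the ideal leader.}
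Choose a mollification $\tilde a$ of $a$ with $\norm{\tilde a}_{C^1}\le C$ and $\norm{a-\tilde a}_\infty^2\le s/\gamma$. Let the $\lambda^\alpha$ be the components of the $N$ vectors
\[
\kappa\Big(\tilde a(y-X^i_t)-\int\tilde a(y'-X^i_t)\,q_t(y')\,dy'\Big),\qquad i=1,\dots,N .
\]
The operator $\nabla\Delta^{-1}$ is a convolution with an integrable kernel, so it is bounded on $C^0$ and on $C^1$. The fields \eqref{eq:fields} therefore satisfy
\begin{equation}
\label{eq:size}
\norm{\lambda^\alpha}_{C^1}+\norm{\chi^\alpha}_{C^1}\le C\kappa,\qquad\norm\beta_\infty\le C(s+1/\delta).
\end{equation}
Set $\hat Y_t:=\Phi_t(U)\in\R^d$ and $d\hat\Prob:=Z_T(U)\,d\Prob$. By Lemma~\ref{lem:jac}, $Z(U)$ is the stochastic exponential of $\int\lambda_t(\hat Y_t)\cdot d\tilde B_t$, whose integrand is bounded. For every bounded functional $F$ of the followers, the independence of $U$ gives
\[
\E\big[F(X)Z_T(U)\big]=\E\Big[F(X)\int Z_T(y)\,dy\Big]=\E F(X).
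\]
So $X$ has the law $P^q$ under $\hat\Prob$ as well.

\emph{Step 2: the real leader.}
Represent $Y_0$ in $[0,1)^d$, and solve on $\R^d$ the linear equation
\[
dY_t=u_t\,dt+\sigma\,dB^Y_t,\qquad u_t:=\gamma(\hat Y_t-Y_t).
\]
Since $\tilde B$ can be computed from $X$ by \eqref{eq:Pq}, the control depends only on the stated information. Put
\[
\vartheta^i_t:=\kappa\Big(a(Y_t-X^i_t)-\int a(y-X^i_t)\,q_t(y)\,dy\Big).
\]
Let the density of $\Prob_u$ with respect to $\Prob$ be the stochastic exponential of $\int\vartheta\cdot d\tilde B$ at time $T$. Under $\Prob_u$, the processes $B:=\tilde B-\int\vartheta\,dt$ and $B^Y$ are independent Brownian motions, and $(X,Y)$ solves \eqref{eq:sys}. We have thus constructed a control. Write $\E_u$ for the expectation under $\Prob_u$. Comparing the two stochastic exponentials and using that $a$ is Lipschitz, we find
\begin{equation}
\label{eq:joint}
\Ent(P_u|P^q)\le\Ent(\Prob_u|\hat\Prob)=\frac12\,\E_u\int_0^T|\vartheta_t-\lambda_t(\hat Y_t)|^2dt
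\le Cs\,\E_u\int_0^T\Big(|\hat Y_t-Y_t|^2+\frac s\gamma\Big)dt .
\end{equation}

\emph{Step 3: the tracking error.}
Under $\Prob_u$,
\[
d(\hat Y-Y)=-\gamma(\hat Y-Y)\,dt+\Big(\beta+\sum_\alpha\chi^\alpha\vartheta^\alpha\Big)dt+\sum_\alpha\chi^\alpha dB^\alpha-\sigma\,dB^Y,
\]
with $\beta$ and $\chi^\alpha$ evaluated at $\hat Y$. By \eqref{eq:size}, the second drift is bounded by $C(s+1/\delta)$, and the rate of quadratic variation is bounded by $Cs$. Also $|\hat Y_0-Y_0|\le\sqrt d$. Variation of constants gives
\[
\E_u|\hat Y_t-Y_t|^2\le C\Big(e^{-2\gamma t}+\frac{(s+1/\delta)^2}{\gamma^2}+\frac s\gamma\Big)\le C\Big(e^{-2\gamma t}+\frac s\gamma\Big),
\]
where we used $\gamma\ge s$ and $\delta^{-2}\le s\gamma$. Since $sT\ge1$, the integral over $[0,T]$ is at most $CsT/\gamma$. Multiplying by $\gamma^2$ gives the bound on the energy, and \eqref{eq:joint} gives the bound on the entropy.
\end{proof}

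\subsection{Proofs for Section~\ref{sec:test}}
\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
The function $a$ is continuous and not identically zero, so $|a|^2\ge c$ on some ball of radius $3r_0$. Cover $\T^d$ by finitely many balls $O_k$ of radius $r_0$, and let $O_k'$ be the concentric balls of radius $2r_0$. For each $y$, the set $\{x:|a(y-x)|^2\ge c\}$ contains one of the $O_k'$.

The drift of each follower is bounded by a constant, whatever the control. Choose $\tau_0\in(0,1/2]$ so that this drift moves a follower by less than $r_0$ in time $\tau_0$. For $t\ge1/2$ and fixed $k$, consider the events
\[
\big\{X^i_{t-\tau_0}+B^i_t-B^i_{t-\tau_0}\in O_k\big\},\qquad i=1,\dots,N .
\]
They are independent given the past up to time $t-\tau_0$. Each has conditional probability bounded below by a positive constant, and each implies $X^i_t\in O'_k$. By Chebyshev's inequality and a union bound over $k$, there is $c_1>0$ such that, with probability at least $1-C/N$,
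\begin{equation}
\label{eq:spread}
\inf_y\inner{\mu_t}{|a(y-\cdot)|^2}\ge c_1 .
\end{equation}

Let $a'$ be a Fej\'er mean of $a$ with $\norm a_\infty\norm{a-a'}_\infty\le c_1/2$. It is the gradient of a trigonometric polynomial. Hence $a'(y-x)=\sum_lp_l(y)\nabla e_l(x)$ for finitely many real trigonometric polynomials $p_l$ and $e_l$. On the event \eqref{eq:spread},
\[
\sum_lp_l(Y_t)\,\eta^l_t=\inner{\mu_t}{a'(Y_t-\cdot)\cdot a(Y_t-\cdot)}\ge c_1/2 .
\]
As the $p_l$ are bounded, this gives $|\eta_t|\ge c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We may assume $s\ge8$, since otherwise the bound is trivial. We may also assume $E\ge s$: replacing $E$ by $\max(E,s)$ does not change the test, and it increases the right-hand side by at most a constant factor. Then $n\ge8$ and
\[
\tfrac12(sE)^{-1/2}\le\tau\le(sE)^{-1/2}\le1/s .
\]
With $\epsilon:=(E/(s^3T^2))^{1/2}$, it follows that
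\begin{equation}
\label{eq:tau}
\frac{\tau E}{sT}\le\epsilon,\qquad\frac1{s^2\tau T}\le2\epsilon .
\end{equation}

Let $\Delta_j$ be the vector with components $N^{-1/2}\sum_i\int_{t_j}^{t_{j+1}}\nabla e_l(X^i_r)\cdot dB^i_r$. These are martingale differences with conditional variance at most $C\tau$. Hence
\begin{equation}
\label{eq:null}
\E\Big|\sum_j\Delta_j\cdot\Delta_{j+1}\Big|\le C\sqrt{\tau T}\le C\sqrt\epsilon\;s\tau T .
\end{equation}
Without a leader, It\^o's formula gives $\zeta_j=\Delta_j$. So $P(D)\le C\sqrt\epsilon$ by Markov's inequality.

Now take a control with $\mathcal E(u)\le E$. It\^o's formula gives $\zeta_j=\sqrt s\,\tau\bar\eta_j+\Delta_j$, where $\bar\eta_j$ is the average of $\eta$ over $[t_j,t_{j+1}]$. With all sums over $0\le j\le n-2$, we write
\[
S=s\tau^2\sum_j|\eta_{t_j}|^2+S_1+S_2+S_3+S_4,
\]
where
\begin{align*}
S_1&=s\tau^2\sum_j\big(\bar\eta_j\cdot\bar\eta_{j+1}-|\eta_{t_j}|^2\big),&
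S_2&=\sqrt s\,\tau\sum_j(\bar\eta_{j+1}-\eta_{t_j})\cdot\Delta_j,\\
S_3&=\sqrt s\,\tau\sum_j\big(\eta_{t_j}\cdot\Delta_j+\bar\eta_j\cdot\Delta_{j+1}\big),&
S_4&=\sum_j\Delta_j\cdot\Delta_{j+1}.
\end{align*}
The process $\eta$ is bounded, and since $a$ is Lipschitz,
\[
|\eta_t-\eta_r|\le C\Big(|Y_t-Y_r|+\frac1N\sum_i|X^i_t-X^i_r|\Big).
\]
Let $\omega_j:=\sup_{t_j\le t\le t_{j+2}}|\eta_t-\eta_{t_j}|$. The Cauchy--Schwarz and Doob inequalities give
\[
\E\omega_j^2\le C\tau\Big(1+\E\int_{t_j}^{t_{j+2}}|u_t|^2dt\Big),\qquad\text{so}\qquad\sum_j\E\omega_j^2\le C(T+\tau E).
\]
We apply the Cauchy--Schwarz inequality again, together with $\tau\le1/s$ and \eqref{eq:tau}:
\[
\E|S_1|+\E|S_2|\le C\big(s\tau^2\sqrt n+\sqrt s\,\tau\sqrt T\big)(T+\tau E)^{1/2}\le Cs\tau T\Big(\frac1s+\epsilon\Big)^{1/2}.
\]
The term $S_3$ consists of two martingale sums, so $\E|S_3|\le C\sqrt s\,\tau\sqrt T\le Cs\tau T/\sqrt s$. The term $S_4$ satisfies \eqref{eq:null}. By Markov's inequality,
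\[
|S_1+S_2+S_3+S_4|\le\frac{c_2^2}{16}\,s\tau T
\]
outside an event of probability at most $C(\sqrt\epsilon+s^{-1/2})$.

At least $n/4$ of the indices $j\le n-2$ satisfy $t_j\ge1/2$. By Lemma~\ref{lem:signal}, the expected number of these with $|\eta_{t_j}|<c_2$ is at most $Cn/N$. So with probability at least $1-C/N$, at least $n/8$ indices satisfy $|\eta_{t_j}|\ge c_2$. In that case
\[
s\tau^2\sum_j|\eta_{t_j}|^2\ge\frac{c_2^2}8\,s\tau T .
\]
Since $N\ge s$, we conclude that $P_u(D^c)\le C(\sqrt\epsilon+s^{-1/2})$.
\end{proof}

\end{document}
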